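\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\pt}[1]{\par\smallskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}
\title{The Minimax Signal Strength for Conditional\\ Kolmogorov--Smirnov Screening}
\author{Claude}
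\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mei, Ouyang and Yang (2025) screen covariates with a conditional Kolmogorov--Smirnov measure. They prove exact recovery among polynomially many covariates when every nonzero signal is at least of order $(\log n)^{1+c}n^{-r/(2r+q+1)}$, where $r$ is the smoothness of the conditional distribution functions and $q$ is the number of continuous controls. We lower this requirement by a power of $n$ for every $q\ge1$, and allow any number $p$ of covariates with $\log p=o(n)$. We also determine the smallest possible requirement up to a constant factor. For polynomial $p$, its exponent of $1/n$ is
\[
\min\left\{\frac{2r}{4r+q+2},\ \frac{r(3q+5r)}{2(q+r)(q+3r+1)}\right\}.
\]
The optimal rate is attained without smoothness of the design density if $q<2r$, with $r$ derivatives if $q\le4r+4$, and with $\lceil3r/2\rceil$ derivatives in every dimension. The second exponent describes a regime in which dependence is visible only through the relative order of three neighboring observations.

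\medskip\noindent{\em JEL classification\/}: C12, C14, C52
\end{abstract}

\section{Introduction}
A conditional density can be estimated nonparametrically only when the conditioning set is small. With many candidate covariates, a screening step in the spirit of Fan and Lv (2008) therefore comes first. A covariate lost at this step is lost to all later ones, so the guarantees for the final estimator inherit the minimum signal condition of the screening step. This paper asks how weak that condition can be.

Let $Y$ be a continuous response, $W$ a vector of pre-selected controls with $q$ continuous components, and $X_1,\dots,X_p$ the candidates. Extending the Kolmogorov filter of Mai and Zou (2015), Mei, Ouyang and Yang (2025, henceforth MOY) fix a reference value $y^*$ and measure the relevance of $X_j$ by
\begin{equation}\label{eq:rho}
\rho_j=\E\Big[\sup_x\big|F_j(x|Y,W)-F_j(x|y^*,W)\big|\Big],
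\end{equation}
where $F_j$ is the conditional distribution function of $X_j$. Their Theorem 2.1 concerns $r$ times differentiable $F_j$ and polynomial $p$. It states that thresholding a kernel estimator of $\rho_j$ recovers $\mathcal M^*=\{j:X_j\not\perp Y|W\}$ with probability tending to one if
\begin{equation}\label{eq:moy}
\min_{j\in\mathcal M^*}\rho_j\gtrsim(\log n)^{1+c}\,n^{-r/(2r+q+1)}.
\end{equation}
Up to the logarithm, this is the rate for estimating $F_j$. Screening only has to decide whether $\rho_j$ is zero, and we show that the threshold for this task is
\begin{equation}\label{eq:intro}
\left(\frac{\sqrt{\log p}}{n}\right)^{\frac{2r}{4r+q+2}}
+\left(\frac{\log p}{n}\right)^{\frac{r}{2r+1}}
+\left(\frac{\log p}{n^{3+2r/(q+r)}}\right)^{\frac{r}{6r+2q+2}}.
\end{equation}

There are three results. Theorem \ref{th:one} improves (\ref{eq:moy}) in every dimension without any smoothness of the density of $(Y,W)$, and attains (\ref{eq:intro}) when $q<2r$. Since $r\ge2$, this covers the range of at most three controls for which MOY lay out their procedure. Theorem \ref{th:two} attains (\ref{eq:intro}) in all remaining dimensions when that density is sufficiently smooth. Theorem \ref{th:lower} shows that below (\ref{eq:intro}) no method can retain a single relevant covariate, even if it may keep $\sqrt p$ candidates. Table \ref{tab} compares the exponents.

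\begin{table}[ht]\centering
\caption{Exponent of $1/n$ in the signal condition, for $r=2$ and polynomial $p$}\label{tab}
\smallskip
\begin{tabular}{lcccc}\toprule
 & $q=1$ & $q=3$ & $q=6$ & $q=12$\\\midrule
MOY, Theorem 2.1 & $1/3$ & $1/4$ & $2/11$ & $2/17$\\
Theorem \ref{th:one} below & $4/11$ & $4/13$ & $4/19$ & $4/31$\\
Minimax threshold (\ref{eq:intro}) & $4/11$ & $4/13$ & $1/4$ & $23/133$\\\bottomrule
\end{tabular}
\end{table}

The first two terms of (\ref{eq:intro}) come from dependence confined to a thin strip around $y^*$. The third comes from the supremum over $x$. An interval with conditional probability $\delta$ at $W=w$ may be visited only when $W$ is within $\delta^{1/r}$ of $w$, and then it holds about $n\delta^{1+q/r}$ observations. The sample may thus fail to resolve conditional quantiles more finely than $n^{-r/(q+r)}$. A discrepancy below that resolution has to be detected from triples of observations with nearby controls. For polynomial $p$, the third term has the smallest exponent exactly when $q^2-(r+2)q>8r^2+6r$, which for $r=2$ means $q\ge9$.

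Other approaches to conditional screening and dependence include Barut, Fan and Verhasselt (2016), Wang et al.\ (2015), Azadkia and Chatterjee (2021) and, for conditional means, Chatterjee, Niu and Bhattacharya (2026). They use different measures of signal. We know of no earlier improvement of (\ref{eq:moy}), and of no lower bound in terms of (\ref{eq:rho}).

That testing can be easier than estimation is classical, as are quadratic statistics and random-sign alternatives; see Ingster and Suslina (2003). Comminges and Dalalyan (2012) derive separation rates for variable selection in nonparametric regression. Building on Canonne et al.\ (2018), Neykov, Balakrishnan and Wasserman (2021) obtain minimax tests of conditional independence by binning the control; see also Kim et al.\ (2022). Their rates are for separation in total variation, and for continuous variables they require a density that is smooth in $x$. Lundborg et al.\ (2024) obtain optimal rates for testing a conditional mean. Gao, Gan and Ghosal (2026) debias a kernel test by local polynomials and leave its optimality open. Here nothing is assumed about regularity in $x$, and the maximizer in (\ref{eq:rho}) may change with $(Y,W)$, so these results do not apply.

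Our closest technical debt is to Diakonikolas, Kane and Nikishkin (2015), who compare two univariate distributions. The use of interval partitions at several scales, the observation that two ordered points reveal nothing about a suitably balanced perturbation, and the reduction to ranks by Ramsey's theorem are taken from their work. The conditional construction that leads to the third term of (\ref{eq:intro}), and the statistics that attain it, are developed here. We also use products of residuals as in Chernozhukov et al.\ (2018) and Shah and Peters (2020), and truncated averages in the manner of Catoni (2012).

Section \ref{sec:main} gives the assumptions, the procedures and the theorems, and Section \ref{sec:conc} concludes. Appendix \ref{app:main} contains the main proofs and Appendix \ref{app:lem} the technical lemmas.

\par\bigskip\noindent\textbf{Notation.} We write $\av$ for a uniform average over a region or a finite set, and $\mu(g)=\int g\,d\mu$. We put $x_+=\max(x,0)$ and $[x]_a=\max\{-a,\min(x,a)\}$. Intervals may be unbounded or degenerate, and a half-line is a set $(-\infty,x)$ or $(-\infty,x]$. The positive constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the fixed quantities in the assumptions. Inequalities are asserted for all sufficiently large $n$.

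\section{Screening at the Minimax Rate}\label{sec:main}
This section first fixes the model and the rates (Section \ref{sec:model}). It then constructs two screening procedures (Section \ref{sec:stat}) and states their guarantees together with the lower bound (Section \ref{sec:thm}).

\subsection{Measure and Assumptions}\label{sec:model}
Let $Z=(Y,W)$ take values in $[0,1]\times[0,1]^q\times\mathcal W$, where $q\ge0$ and $\mathcal W$ is the fixed finite range of the discrete controls. Densities and volumes refer to the uniform distribution on this space. Derivatives refer to the continuous coordinates, and each cube carries one value of the discrete controls. The value $y^*\in[0,1]$ is fixed.

\begin{assumption}\label{a:one}
For a constant $B>1$ and an integer $r\ge2$:
\begin{enumerate}
\item[(1)] The $n$ observations of $(X_1,\dots,X_p,Z)$ are i.i.d.
\item[(2)] The density $f$ of $Z$ satisfies $B^{-1}\le f\le B$.
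\item[(3)] For all $j$ and $x$, the function $z\mapsto F_j(x|z)$ has continuous partial derivatives up to order $r$, bounded by $B$.
\end{enumerate}
\end{assumption}

These conditions correspond to parts (3), (4) and (7) of MOY's Assumption 1, with the support taken to be a cube and the upper bound on $f$ made explicit. We drop their conditions on the densities and atoms of the $X_j$. Each $X_j$ may be discrete, continuous or mixed, the $X_j$ may be arbitrarily dependent, and $|\mathcal M^*|$ is unrestricted. By continuity, $\rho_j=0$ exactly when $F_j(x|y,w)$ is free of $y$, that is, when $j\notin\mathcal M^*$. The next condition is used only in Theorem \ref{th:two}.

\begin{assumption}\label{a:two}
For an integer $s\ge r$, the density $f$ has continuous partial derivatives up to order $s$, bounded by $B$. Either $q\le4r+4$ or $s\ge3r/2$.
\end{assumption}

Let $\ell$ be any sequence with $\ell\ge\log p$, $\ell\to\infty$ and $\ell=o(n)$. When $p\to\infty$ one may take $\ell=\log p$. Put $b_0=n^{-1/(q+r)}$ and
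\[
h_1=\Big(\frac{\ell}{n^2}\Big)^{\frac1{4r+q+2}},\quad
h_2=\Big(\frac{\ell}{n}\Big)^{\frac1{2r+1}},\quad
h_3=\Big(\frac{\ell\,b_0^{2r}}{n^3}\Big)^{\frac1{6r+2q+2}},\quad
\eps_n^*=\max(h_1,h_2,h_3)^r .
\]
For $\ell=\log p$, $\eps_n^*$ has the order (\ref{eq:intro}). With $k_0=\lfloor q/(2r)\rfloor+1$, put also
\[
\bar\eps_n=\max\Big\{\big(\ell^{1/(2k_0)}/n\big)^{\frac{r}{2r+q+1-q/(2k_0)}},\ h_2^r\Big\}.
\]

\subsection{New Statistics}\label{sec:stat}
An estimated Kolmogorov--Smirnov distance is positive even under independence, and averaging over the controls does not remove this bias. We replace the distance by a polynomial in interval probabilities and estimate it by products across independent subsamples.

Fix $j$ and drop it from the notation. Write $P(\cdot|z)$ and $P(\cdot|w)$ for the laws of $X$ given $Z=z$ and given $W=w$. For a region $A$, let $P_A$ be the law of $X$ given that $Z$, or $W$, lies in $A$. Both procedures use an integer $k\ge1$ and a bandwidth $h\to0$ such that $rh$ is a power of $1/2$. We write $\eps=h^r$.

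\pt{Folds and cells.} Cut the sample into $2k+3$ folds whose sizes are independent Poisson variables with mean $n'=n/(4k+6)$. The sizes add up to more than $n$ with probability at most $e^{-cn}$. In that case we select nothing, and we disregard this event from now on. The folds are called $1,\dots,2k$, \emph{pilot}, \emph{density} and \emph{reference}.

Partition the range of $W$ into $N\asymp h^{-q}$ cubes $Q$ of side $rh$. Partition the range of $Z$ into \emph{cells} $A=J\times A'$ of side $h$, where $J$ is an interval of $y$-values. Let $\mathcal C_Q$ collect the cells with $A'\subset Q$. Let $J^*$ be the interval containing $y^*$, and $A^*=J^*\times A'$. Put
\[
m=n'\vol(A)\asymp nh^{q+1},\qquad M=n'\vol(Q)\asymp m/h .
\]

\pt{Local polynomial contrasts.} Given $b_1$ with $h/b_1$ an integer, cut each cell into boxes $D=J\times(\text{cube of side }b_1)$, and put $\lambda=n'\vol(D)$. Let $\phi(z)$ be the vector of monomials of degree less than $r$ in the coordinates of $D$ rescaled to the unit cube. From one fold compute $\hat\Omega=\lambda^{-1}\sum_{Z_i\in D}\phi(Z_i)\phi(Z_i)'$. By Assumption \ref{a:one}(2), the eigenvalues of $\E\hat\Omega$ lie in a fixed interval $[c_*,C_*]\subset(0,\infty)$. For $z\in D$ set
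\[
\hat P(g|z)=\phi(z)'\hat\Omega^{-1}\lambda^{-1}\sum_{Z_i\in D}\phi(Z_i)g(X_i)
\]
if the eigenvalues of $\hat\Omega$ lie in $[c_*/2,2C_*]$, and $\hat P(g|z)=0$ otherwise. Define the signed measure
\begin{equation}\label{eq:ls}
\hat\mu_A(g)=\av_{(y,w)\in A}\{\hat P(g|y,w)-\hat P(g|y^*,w)\}.
\end{equation}
Using fold 1 and $b_1=h$, let $\hat\theta_Q=\av_{A\in\mathcal C_Q}\sup_H|\hat\mu_A(H)|$, where $H$ ranges over half-lines.

\pt{Median trees.} A finite list of pilot values of $X$ generates a tree of intervals with root $\mathbb R$. An open interval that contains pilot values is split at one of them, a median $x$, into the part below $x$, the singleton $\{x\}$ and the part above $x$. An open interval without pilot values is a \emph{gap} and is not split. Let $\mathcal T_l$ be the family of sets created at step $l$. For a half-line $H$, let $H^\circ$ be its intersection with the gap containing its endpoint, and $H^\circ=\emptyset$ if the endpoint is a pilot value. For contrasts $\hat\mu_A^1,\dots,\hat\mu_A^{2k}$ computed from folds $1,\dots,2k$, and for a signed measure $\mu$, put
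\[
\Psi_A=\sum_l l^{2k}\sum_{I\in\mathcal T_l}\prod_{v=1}^{2k}\hat\mu^v_A(I),\qquad
\|\mu\|^{2k}=\sum_l l^{2k}\sum_{I\in\mathcal T_l}\mu(I)^{2k}.
\]

\pt{The score.} Each procedure groups the cubes $Q$ into $N_0$ \emph{blocks} $R$ of equal size and computes a statistic $T_R$. It sets $T_R=0$ if the pilot observations it needs are not available. With $U=\eps^{2k}N_0/\ell$ and $\tau=\eps(N/\ell)^{1/(2k)}$, the score and the selected set are
\begin{equation}\label{eq:score}
\hat S=\big(\av_R[T_R]_{2U}\big)_+^{1/(2k)}+\av_Q(\hat\theta_Q-\tau)_+,\qquad
\hat{\mathcal M}=\{j:\hat S_j>C_0\eps\}.
\end{equation}
The first term accumulates weak signals over many blocks. The second recovers the strong local signals that truncation removes.

\pt{Procedure I.} Take $k=k_0$ and $\eps\asymp\bar\eps_n$, and let each block be a single cube. Put
\[
\gamma=\frac12-\frac q{4kr}>0,\qquad n_0=\lceil h^{-r(1+\gamma)}\rceil,\qquad b_1=h/\lceil h^{-(1+2\gamma)/(2k)}\rceil .
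\]
For each cell $A$, build the tree from the first $n_0$ pilot observations in $A$ together with the first $n_0$ in $A^*$. Use the contrasts (\ref{eq:ls}) with this $b_1$, and set $T_Q=\av_{A\in\mathcal C_Q}\Psi_A$.

\pt{Procedure II.} Take $k=1$ and $\eps\asymp\eps_n^*$. The blocks are cubes of side $b$, the smallest power of $1/2$ that is at least $\max(rh,b_0)$. Put $\delta=b^r$ and $n_0=\lfloor1/(20B|\mathcal W|\delta)\rfloor$.

From the density fold, let $\hat f$ be the projection estimator of $f$ on piecewise polynomials of degree less than $s$, over cubes of side $\asymp(\log n/n)^{1/(2s+q+1)}$, truncated to $[B^{-1},B]$. Put
\[
\hat f_W(w)=\int_0^1\hat f(y,w)\,dy,\qquad \hat\pi_J(w)=\frac{\int_J\hat f(y,w)\,dy}{\hat f_W(w)},\qquad \hat f_R=\frac{\hat f_W}{\av_R\hat f_W}.
\]
In each block $R$, build one tree from the first $n_0$ pilot observations with $W\in R$. From the same observations form
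\[
\check P(g|w)=\frac1{n_0}\sum_{i=1}^{n_0}\sum_a\phi_a(w)\phi_a(W_i)\frac{g(X_i)}{\hat f_R(W_i)},
\]
where $(\phi_a)$ is an orthonormal basis of the polynomials of degree less than $r$ under the uniform distribution on $R$. In $\Psi_A$, replace (\ref{eq:ls}) by
\begin{equation}\label{eq:dr}
\hat\mu_A(g)=\frac1m\sum_{W_i\in A'}\{\one(Y_i\in J)-\hat\pi_J(W_i)\}\{g(X_i)-\check P(g|W_i)\}.
\end{equation}
Let $\mathcal H(x)=\{(-\infty,x),(-\infty,x]\}$. For $A\in\mathcal C_Q$ define
\begin{equation}\label{eq:triple}
\Phi_A(x)=\sum_{H\in\mathcal H(x)}\hat\mu^1_A(H^\circ)\hat\mu^2_A(H^\circ),\qquad
T_A=\Psi_A+\frac1{M\eps}\sum_{i\in\text{reference fold},\,W_i\in Q}\Phi_A(X_i).
\end{equation}
The last sum is the three-point statistic that looks inside the gaps. Split $[0,1]\times Q$ into \emph{large cubes} of side $rh$. Let $\omega_A$ be the probability weights that spread mass $1/2$ evenly over $\mathcal C_Q$, and mass $1/2$ evenly over the cells of the large cube containing $\{y^*\}\times Q$. Set $T_Q=\sum_{A\in\mathcal C_Q}\omega_AT_A$ and $T_R=\av_{Q\subset R}T_Q$.

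\subsection{Error Bounds and Optimality}\label{sec:thm}

\begin{theorem}\label{th:one}
There are constants $C_0,C_1$ such that Procedure I satisfies $\Pr(\hat{\mathcal M}=\mathcal M^*)\to1$, uniformly over the distributions that obey Assumption \ref{a:one} and $\min_{j\in\mathcal M^*}\rho_j\ge C_1\bar\eps_n$.
\end{theorem}

For polynomial $p$, take $\ell\asymp\log n$. Then $\bar\eps_n$ is smaller than the bound in (\ref{eq:moy}) by a power of $n$ for every $q\ge1$. For $q=0$, the factor $(\log n)^{1+c}$ is reduced to $(\log n)^{r/(2r+1)}$.

\begin{theorem}\label{th:two}
Let $q\ge2r$. There are constants $C_0,C_1$ such that Procedure II satisfies $\Pr(\hat{\mathcal M}=\mathcal M^*)\to1$, uniformly over the distributions that obey Assumptions \ref{a:one} and \ref{a:two} and $\min_{j\in\mathcal M^*}\rho_j\ge C_1\eps_n^*$.
\end{theorem}

The converse holds for a much easier task, in which the design and the number of relevant covariates are known and many false selections are allowed.

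\begin{theorem}\label{th:lower}
Let $p\to\infty$ and $\ell=\log p=o(n)$. Let $\mathcal P_n(c_0)$ be the set of distributions that obey Assumption \ref{a:one}, have $f\equiv1$, and have exactly one relevant covariate, with $\rho_j\ge c_0\eps_n^*$. There is $c_0>0$ such that
\[
\sup_{\tilde{\mathcal M}}\ \inf_{\mathcal P_n(c_0)}\Pr\big(\mathcal M^*\subset\tilde{\mathcal M},\ |\tilde{\mathcal M}|\le\sqrt p\big)\to0,
\]
where the supremum is over all, possibly randomized, selectors.
\end{theorem}

In the proof, each $X_j$ either is binary with probabilities near $1/2$, or has a conditional density that is bounded together with its $z$-derivatives up to order $r$. The bound therefore also holds under MOY's additional conditions on atoms and densities. In the second case the support of $X_j$ grows with $n$, which their assumptions permit.

\begin{corollary}\label{cor}
Let $p\to\infty$ and $\log p=o(n)$. Up to a constant factor, (\ref{eq:intro}) is the smallest signal strength that permits uniformly consistent recovery of $\mathcal M^*$. This holds under Assumption \ref{a:one} alone if $q<2r$, and under Assumptions \ref{a:one} and \ref{a:two} for every $q$.
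\end{corollary}

\begin{remark}\emph{The procedures use $B$. Suppose the signal exceeds the stated rate by a given diverging factor, as it does under (\ref{eq:moy}). Because the model classes increase with $B$, a diagonal argument shows that one may then tune the procedures to a sufficiently slowly diverging sequence $B_n$ instead.}\end{remark}

\begin{remark}\emph{If $f$ is known, Assumption \ref{a:two} is unnecessary. Keeping observation $i$ with probability $1/(Bf(Z_i))$ makes the design uniform, leaves $F_j$ unchanged, and alters $\rho_j$ and the expected sample size by factors of at most $B$.}\end{remark}

\begin{remark}\emph{Procedure I handles $O(n/m)$ cells, each by sorting $O(m)$ weighted observations on average. Its expected cost is $O(n\log n)$ per covariate, compared with $O(n^2)$ for MOY's statistic.}\end{remark}

\section{Conclusion}\label{sec:conc}
Conditional Kolmogorov--Smirnov screening can succeed with signals polynomially weaker than the error of estimating the conditional distributions. Its threshold (\ref{eq:intro}) reflects both the fixed reference value and the limited resolution with which a sample reveals conditional quantiles.

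When $q\ge2r$ and the design density is unknown and rougher than Assumption \ref{a:two} allows, our results place the threshold between $\eps_n^*$ and $\bar\eps_n$ but do not determine it. We have also not optimized constants or studied finite-sample performance.

\section*{References}
{\small\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Azadkia, M. and S. Chatterjee (2021). A simple measure of conditional dependence. \emph{Ann. Statist.} 49.
\item Barut, E., J. Fan and A. Verhasselt (2016). Conditional sure independence screening. \emph{J. Amer. Statist. Assoc.} 111.
\item Canonne, C., I. Diakonikolas, D. Kane and A. Stewart (2018). Testing conditional independence of discrete distributions. \emph{Proc. STOC}.
\item Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48.
\item Chatterjee, A., Z. Niu and B. Bhattacharya (2026). Conditional mean independence, global sensitivity analysis, and variable screening using nearest neighbor graphs. arXiv:2607.04692.
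\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21.
\item Comminges, L. and A. Dalalyan (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. \emph{Ann. Statist.} 40.
\item Diakonikolas, I., D. Kane and V. Nikishkin (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. \emph{Proc. FOCS}; arXiv:1508.05538.
\item Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B} 70.
\item Gao, M., K. Gan and P. Ghosal (2026). MixCIT: A kernel based local-polynomial debiased test for conditional independence on mixed-type data. arXiv:2607.12830.
\item Ingster, Yu. and I. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
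\item Kim, I., M. Neykov, S. Balakrishnan and L. Wasserman (2022). Local permutation tests for conditional independence. \emph{Ann. Statist.} 50.
\item Lundborg, A., I. Kim, R. Shah and R. Samworth (2024). The projected covariance measure for assumption-lean variable significance testing. \emph{Ann. Statist.} 52.
\item Mai, Q. and H. Zou (2015). The fused Kolmogorov filter: a nonparametric model-free screening method. \emph{Ann. Statist.} 43.
\item Mei, J., F. Ouyang and T. T. Yang (2025). Dimension reduction for conditional density estimation with applications to high-dimensional causal inference. arXiv:2507.22312.
\item Neykov, M., S. Balakrishnan and L. Wasserman (2021). Minimax optimal conditional independence testing. \emph{Ann. Statist.} 49.
\item Ramsey, F. P. (1930). On a problem of formal logic. \emph{Proc. London Math. Soc.} 30.
\item Shah, R. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48.
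\item Wang, X., W. Pan, W. Hu, Y. Tian and H. Zhang (2015). Conditional distance correlation. \emph{J. Amer. Statist. Assoc.} 110.
\end{list}}

\appendix
\section{Main Proofs}\label{app:main}
Put $K=\log(1/h)$ and
\[
G_A(I)=\av_A\{P(I|y,w)-P(I|y^*,w)\},\qquad\theta_A=\sup_H|G_A(H)| .
\]
Let $\theta_Q=\av_{A\in\mathcal C_Q}\theta_A$ and $\theta_R=\av_{Q\subset R}\theta_Q$. In both procedures the choice of $h$ gives
\begin{equation}\label{eq:H}
m\eps^2\gtrsim(\ell/N)^{1/(2k)},\qquad m\eps^2\gtrsim\ell/N .
\end{equation}
The two upper bounds share the following step.

\begin{proposition}\label{pr:common}
Suppose that either each block is a single cube or $U\gtrsim1$, and that the $T_R$ are independent. Let $t_R$ and $\sigma_R^2$ be the mean and variance of $T_R$ given the pilot fold. Suppose that, on events $E_R$ determined by that fold with $\Pr(E_R^c)\le1/(2N)$,
\begin{enumerate}
\item[(a)] $t_R\ge0$ and $t_R\ge c\theta_R^{2k}-C\eps^{2k}$;
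\item[(b)] $t_R\le C\eps^{2k}$ if $\rho=0$;
\item[(c)] $\sigma_R^2\le U\zeta_R+t_R(U+t_R)/80$, where $\zeta_R\ge0$ depends only on the pilot fold and $\E\zeta_R\le C\eps^{2k}$.
\end{enumerate}
Then, with probability at least $1-3e^{-2\ell}$, we have $\hat S\ge c\rho-C\eps$, and $\hat S\le C\eps$ if $\rho=0$.
\end{proposition}

Since $3pe^{-2\ell}\le3e^{-\ell}\to0$, a union bound then gives $\Pr(\hat{\mathcal M}=\mathcal M^*)\to1$ once $C_0$, and then $C_1$, are chosen large enough.

\pf{Proposition \ref{pr:common}} Apply Lemma \ref{le:poly} to $F(x|y,w)-F(x|y^*,w)$ on each large cube, take the supremum over $x$, and use $f\le B$. This gives
\begin{equation}\label{eq:rt}
\rho\le C\av_Q\theta_Q+C\eps .
\end{equation}
By Lemma \ref{le:ls}(3), $|\hat\theta_Q-\theta_Q|\le C\eps+\xi_Q$, where the $\xi_Q\ge0$ are independent with sub-Gaussian norms at most $Cm^{-1/2}$. Hence $\E(\xi_Q-\tau)_+\le\E\xi_Q^2/(4\tau)\le C/(m\tau)$. By the sub-Gaussian Hoeffding inequality and (\ref{eq:H}), with probability at least $1-e^{-2\ell}$,
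\begin{equation}\label{eq:xi}
\av_Q(\xi_Q-\tau)_+\le\frac C{m\tau}+C\sqrt{\frac\ell{mN}}\le C\eps .
\end{equation}
Suppose that (\ref{eq:xi}) and the conclusion of Lemma \ref{le:clip}, with $\alpha=\eps^{2k}$, both hold. If $\rho=0$, then all $\theta_Q$ vanish, and (b) and (\ref{eq:xi}) bound the two terms of $\hat S$ by $C\eps$.

In general, (a) and Jensen's inequality give
\[
\av_R\min(\theta_R,U^{1/(2k)})\le C\hat S+C\eps .
\]
If $U\gtrsim1$, the left side is at least $c\av_Q\theta_Q$ because $\theta_R\le1$. If the blocks are single cubes, then $U^{1/(2k)}=\tau$, and we average the inequality
\[
\theta_Q\le2\min(\theta_Q,\tau)+(\hat\theta_Q-\tau)_++(\xi_Q-\tau)_++C\eps .
\]
In both cases $\av_Q\theta_Q\le C\hat S+C\eps$, and (\ref{eq:rt}) finishes the proof.\done

\pf{Theorem \ref{th:one}} We verify the conditions of Proposition \ref{pr:common}. The $T_Q$ are independent because they use disjoint regions of Poisson samples. Since $q/(2k)=r(1-2\gamma)$, (\ref{eq:H}) gives
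\[
m\gtrsim h^{-r(1+2\gamma)},\qquad m/n_0\gtrsim h^{-r\gamma},\qquad\lambda=m(b_1/h)^q\gtrsim h^{-2r\gamma(1+2\gamma)}.
\]
In particular $e^{-c\lambda}\le b_1^r$.

Let $E_Q$ be the event that each cell of $\mathcal C_Q$ has at least $n_0$ pilot observations, and that the first $n_0$ satisfy (\ref{eq:mass}) with $u=\eps$. There are $O(1/h)$ such cells, and $n_0\eps\ge h^{-r\gamma}$. By the Poisson tail bound and Lemma \ref{le:pilot}, $\Pr(E_Q^c)$ is smaller than any power of $h$. Condition on a pilot fold in $E_Q$, and put $\nu_A=P_A+P_{A^*}$. By Lemma \ref{le:tree}, each tree has at most $CK$ levels, and
\begin{equation}\label{eq:massI}
\nu_A(I)\le C(2^{-l}+\eps)\ \text{ for }I\in\mathcal T_l,\qquad\nu_A(I)\le C\eps\ \text{ for gaps }I .
\end{equation}
With $\mu_A=\E\hat\mu_A$, the mean of $\Psi_A$ is $t_A=\|\mu_A\|^{2k}\ge0$.

(a) Lemma \ref{le:poly} gives $|G_A(I)|\le C(\nu_A(I)+\eps)$ for every interval $I$. So $|\mu_A(H^\circ)|\le C\eps$ by (\ref{eq:massI}) and Lemma \ref{le:ls}(1). Lemmas \ref{le:tree} and \ref{le:ls}(1) now give $\theta_A\le C\|\mu_A\|+C\eps$. Averaging over $A$ and applying Jensen's inequality proves (a).

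(b) The tree has at most $6n_0$ sets. If $\rho=0$, Lemma \ref{le:ls}(1) gives
\[
t_A\le CK^{2k}n_0b_1^{2kr}\le CK^{2k}h^{r\gamma}\eps^{2k}\le C\eps^{2k}.
\]

(c) Since $4k-2\ge2k$, we have $\sum_{I\in\mathcal T_l}\mu_A(I)^{4k-2}\le t_A^{2-1/k}$. Apply Lemmas \ref{le:prod} and \ref{le:ls}(2) with (\ref{eq:massI}) at each level, and add the standard deviations:
\[
\sd(\Psi_A)\le C\sum_{l\le CK}l^{2k}(2^{-l}+\eps)^{1/2}\big(m^{-k}+m^{-1/2}t_A^{1-1/(2k)}\big)\le\frac{t_A}{20}+Cm^{-k}.
\]
The last step uses Young's inequality. The same bound holds for the average over $A$, so $\sigma_Q^2\le t_Q^2/200+Cm^{-2k}$. Finally $m^{-2k}\le CU\eps^{2k}$ by (\ref{eq:H}), which proves (c).\done

\pf{Theorem \ref{th:two}} Taylor's theorem for the bias, and Bernstein's inequality with a union bound for the coefficients, give
\[
\|\hat f-f\|_\infty\le e_n:=C(\log n/n)^{s/(2s+q+1)}
\]
with probability tending to one. This event does not involve $j$. We condition on a density fold in it, so that the $T_R$ are independent, and verify the conditions of Proposition \ref{pr:common}.

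\pt{Part 1: relations between the parameters.} Put $U_1=\eps^2N/\ell$ and $\delta'=K^2\delta$. Since $K\lesssim\log n$, we have $\eps\le\delta\lesssim h^c$. We claim that
\begin{equation}\label{eq:F}
m^{-2}\lesssim\eps^2U_1,\qquad\delta\lesssim\eps+M^{-1},\qquad\frac{(M^{-1}+\delta)\delta^2}{(m\eps)^2}\lesssim\eps^2U_1,\qquad K^7e_n^2\delta^2\le\eps^3 .
\end{equation}
The first relation is (\ref{eq:H}). If $b=rh$, then $\delta\asymp\eps$ and $M\gtrsim nb_0^q\ge1$, which give the second and third. Otherwise $h<b_0\asymp b$, so $M\delta\lesssim1$. This gives the second relation, and the left side of the third is of order
\[
\frac{b_0^{2r}}{n^3h^{2r+3q+2}}=\frac{h_3^{6r+2q+2}}{\ell\,h^{2r+3q+2}}\lesssim\frac{h^{4r-q}}\ell\asymp\eps^2U_1 .
\]
In this case $\ell\lesssim n^2h^{4r+q+2}$ also gives $U\gtrsim n^{-2}b_0^{-2r-2q-2}=b_0^{-2}\ge1$, as Proposition \ref{pr:common} requires.

For the fourth relation use $\delta\lesssim\eps+b_0^r$. We have $K^7e_n^2=o(h_1^r)$ because $2s/(2s+q+1)>2r/(4r+q+2)$. We have $K^7e_n^2b_0^{2r}=o(h_3^{3r})$ provided that
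\[
\frac{2s}{2s+q+1}+\frac{2r}{q+r}-\frac{3r(3q+5r)}{2(q+r)(q+3r+1)}>0 .
\]
The left side increases with $s$. At $s=3r/2$ it has the sign of $q+3r+4$. At $s=r$ it has the sign of $-q^2+3(r+1)q+6r^2+9r+4$. This polynomial is concave in $q$, is positive at $q=0$, and equals $2r^2+r$ at $q=4r+4$. Assumption \ref{a:two} therefore yields (\ref{eq:F}).

\pt{Part 2: the contrasts.} Fix $R$. Let $\nu=P_R$, and let $\hat\nu$ be the empirical law of its $n_0$ pilot values. Put $d_I=\nu(I)+\hat\nu(I)+\delta$. As $s\ge r$, the functions $P(I|w)=\int P(I|y,w)f(y|w)\,dy$ and $f(z)\{P(I|z)-P(I|w)\}$ are regular, in the sense of Appendix \ref{app:lem}, for every interval $I$. By Lemma \ref{le:poly}, $P(I|w)\le Cd_I$ on $R$.

The density of $W$ given $W\in R$, relative to the uniform law on $R$, is $\hat f_R(1+O(e_n))$. Projection on polynomials therefore gives $\E\check P(I|w)=P(I|w)+O(\delta+e_n\nu(I))$. The expected number of pilot observations in $R$ is at least $2n_0$, because $nb^{q+r}\ge1$. Apply Lemma \ref{le:pilot} with $u=\delta'$ to the finitely many bounded marks $\phi_a(W_i)/\hat f_R(W_i)$, noting that $n_0\delta'\asymp K^2$. We obtain an event $E_R$, with $\Pr(E_R^c)$ smaller than any power of $h$, on which the pilot observations are available and
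\begin{gather}
d_I\le C(2^{-l}+\delta')\ \text{ for }I\in\mathcal T_l,\qquad d_I\le C\delta'\ \text{ for gaps }I,\label{eq:d}\\
|\check P(I|w)-P(I|w)|\le C\{\sqrt{\delta'\nu(I)}+\delta'+e_n\nu(I)\}\quad\text{for all intervals $I$ and }w\in R .\label{eq:check}
\end{gather}
The tree has at most $CK$ levels and $3n_0$ sets, so $\sum_{I\in\mathcal T_l}d_I\le C$. From now on, moments are conditional on a pilot fold in $E_R$.

Conditioning on $W$ in (\ref{eq:dr}) shows that $\mu_A=\E\hat\mu_A=\Gamma_A+\beta_A$, where
\begin{align*}
\Gamma_A(I)&=\av_Af(z)\{P(I|z)-P(I|w)\},\\
\beta_A(I)&=h^{-1}\av_{A'}f_W(w)\{\pi_J(w)-\hat\pi_J(w)\}\{P(I|w)-\check P(I|w)\}.
\end{align*}
Here $f_W$ is the density of $W$ and $\pi_J(w)=\Pr(Y\in J|w)$. Since $|\pi_J-\hat\pi_J|\le Che_n$, (\ref{eq:check}) gives
\begin{equation}\label{eq:beta}
|\beta_A(I)|\le Ce_n\{\sqrt{\delta'\nu(I)}+\delta'+e_n\nu(I)\}\le C\eps,
\end{equation}
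where the last step follows from (\ref{eq:F}).

Put $\nu_A=P_A+P_Q+\hat\nu$. We have $\hat\pi_J\le Ch$ and $|\check P(g|w)|\le C\hat\nu(|g|)$. The moment formulas for Poisson sums then give
\begin{equation}\label{eq:V}
\Var\hat\mu_A(g)\le Cm^{-1}\nu_A(g^2),\qquad|\mu_A(I)|\le C\nu_A(I).
\end{equation}
Moreover $|\beta_A(I)|\le Cd_I$, $P_Q(I)\le Cd_I$ and $P_A(I)\le C(|\Gamma_A(I)|+d_I)$. Hence
\begin{equation}\label{eq:dom}
\nu_A(I)\le C(d_I+|\mu_A(I)|).
\end{equation}
With $\varphi_A(x)=\sum_{H\in\mathcal H(x)}\mu_A(H^\circ)^2$ and $f_Q=\av_Qf_W\asymp1$, the mean of $T_A$ is
\begin{equation}\label{eq:t}
t_A=\|\mu_A\|^2+\frac{f_Q}\eps\int\varphi_A\,dP_Q\ge0 .
\end{equation}

\pt{Part 3: condition (b).} If $\rho=0$, then $\mu_A=\beta_A$. By (\ref{eq:beta}) and (\ref{eq:d}),
\[
\sum_{I\in\mathcal T_l}\mu_A(I)^2\le Ce_n^2(K^4\delta+e_n^2),\qquad\varphi_A\le Ce_n^2\delta'^2 .
\]
So $t_A\le CK^7(e_n^2\delta^2/\eps+e_n^4)\le C\eps^2$, by (\ref{eq:F}) and $\delta\ge\eps$.

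\pt{Part 4: condition (a).} For a large cube $L\subset[0,1]\times Q$, put $\Lambda_L=\sup_{z\in L}\sup_x|F(x|z)-F(x|w)|$. We show that
\begin{equation}\label{eq:sig}
\sum_{A\subset L}t_A\ge c\Lambda_L^2-C\eps^2 .
\end{equation}
We may assume that $\Lambda_L/\eps$ exceeds a large constant. Put $a=\Lambda_L/4$, and choose $z_0=(y_0,w_0)\in L$ and $x_0$ with $|F(x_0|z_0)-F(x_0|w_0)|\ge2a$. Define an interval $\mathcal S$ as follows.
\begin{itemize}
\item If the difference is positive, let $x_1=\inf\{x:F(x|w_0)\ge F(x_0|w_0)+a\}$, $\mathcal S=(x_0,x_1]$ and $H_x=(-\infty,x)$.
\item If it is negative, let $x_1=\inf\{x:F(x|w_0)\ge F(x_0|w_0)-a\}$, $\mathcal S=[x_1,x_0]$ and $H_x=(-\infty,x]$.
\end{itemize}
In both cases, monotonicity of distribution functions gives $P(\mathcal S|w_0)\ge a$, and $|P(H_x|z_0)-P(H_x|w_0)|\ge a$ for every $x\in\mathcal S$.

By Lemma \ref{le:poly}, $P_Q(\mathcal S)\ge ca-C\eps\ge\eps$. By the same lemma and (\ref{eq:beta}), $\sum_{A\subset L}|\mu_A(H_x)|\ge ca$ on $\mathcal S$. Lemma \ref{le:tree} turns this into
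\[
\sum_{A\subset L}\{\|\mu_A\|^2+\varphi_A(x)\}\ge ca^2\qquad(x\in\mathcal S).
\]
Average over $\mathcal S$ with respect to $P_Q$. Since $1/P_Q(\mathcal S)\le1/\eps$, (\ref{eq:t}) yields (\ref{eq:sig}).

If $L^*$ is the large cube containing $\{y^*\}\times Q$, then $\theta_Q\le\av_L\Lambda_L+\Lambda_{L^*}$. The definition of $\omega_A$, (\ref{eq:sig}) and Jensen's inequality give $\E T_Q\ge c\theta_Q^2-C\eps^2$. Averaging over $Q\subset R$ proves (a).

\pt{Part 5: condition (c).} Fix $A$ and write $t=t_A$, $\mu=\mu_A$. Call a term \emph{admissible} if, for every $\eta>0$ and all large $n$, it is at most $C_\eta\eps^2U_1+\eta t(U_1+t)$. The terms
\begin{equation}\label{eq:adm}
m^{-2},\qquad t/m,\qquad K^6t/m^2,\qquad K^6t^{3/2}/m
\end{equation}
are admissible. This follows from $m^{-2}\lesssim\eps^2U_1$ together with $t/m\le\eta t^2+\eta^{-1}m^{-2}$ and $K^6t^{3/2}/m\le\eta t^2+\eta^{-1}K^{12}t/m^2$.

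By the Cauchy--Schwarz inequality across levels, Lemma \ref{le:prod}, (\ref{eq:V}) and (\ref{eq:dom}),
\[
\Var\Psi_A\lesssim\sum_ll^6\sum_{I\in\mathcal T_l}\Big\{\frac{d_I^2+\mu(I)^2}{m^2}+\frac{(d_I+|\mu(I)|)\mu(I)^2}m\Big\}.
\]
By (\ref{eq:d}), this is at most a constant times the sum of the terms (\ref{eq:adm}).

Now let $T'=T_A-\Psi_A$, and let $v$ be the largest value of $\nu_A(I)$ over the gaps. Every gap belongs to the tree, so $\sum_{\text{gaps}}\mu(I)^2\le t$, and (\ref{eq:dom}) gives $v\lesssim\min(1,\delta'+\sqrt t)$. For $x$ in a gap $I$, (\ref{eq:V}) and Lemma \ref{le:prod} give
\[
\varphi_A(x)\lesssim v^2,\qquad\Var\Phi_A(x)\lesssim\nu_A(I)^2/m^2+v\varphi_A(x)/m .
\]
The measure $\check P$ vanishes on the gaps. Hence $\Phi_A$ restricted to a gap depends only on observations whose $X$-value lies in that gap, and these restrictions are independent. Decomposing the variance according to folds 1 and 2 gives
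\begin{align*}
\Var T'&\lesssim\frac1{M\eps^2}\int\E\Phi_A^2\,dP_Q+\frac1{\eps^2}\sum_{\text{gaps}}\Var\int_I\Phi_A\,dP_Q\\
&\lesssim\frac1{\eps^2}\sum_{\text{gaps}}(M^{-1}+d_I)\int_I\Var\Phi_A\,dP_Q+\frac1{M\eps^2}\int\varphi_A^2\,dP_Q\\
&\lesssim\Xi+t\Big\{\frac{(M^{-1}+\delta')\delta'}{(m\eps)^2}+\frac{(M^{-1}+\delta')v}{m\eps}+\frac{v^2}{M\eps}\Big\},
\end{align*}
where $\Xi=(m\eps)^{-2}\sum_{\text{gaps}}(M^{-1}+d_I)d_I^3$. The last step uses (\ref{eq:dom}) and $\int\varphi_A\,dP_Q\lesssim\eps t$.

We bound the three terms in braces by means of (\ref{eq:F}) and $M\asymp m/h$.
\begin{itemize}
\item The first is $\lesssim K^4\eps^2U_1/\delta\le K^4\eps U_1$.
\item The second is $\lesssim K^2v\{m^{-1}+h/(m^2\eps)\}\lesssim(1+K^2\sqrt t)/m+K^2h\eps U_1$.
\item If $m\eps\le1$, the third is $\lesssim h/(m\eps)^2\lesssim hU_1$. If $m\eps>1$, then $\delta\asymp\eps$, and the third is $\lesssim hK^4\eps/m+ht$.
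\end{itemize}
After multiplication by $t$, all these bounds are admissible.

Next, there are at most $n_0+1$ gaps, and $d_I=\nu(I)+\delta$ on each. Taking expectations over the pilot fold, the last part of Lemma \ref{le:pilot} and (\ref{eq:F}) give
\[
\E[\Xi\one_{E_R}]\lesssim(m\eps)^{-2}(M^{-1}+\delta)\delta^2\lesssim\eps^2U_1 .
\]
Put $\zeta=C(\eps^2+\Xi/U_1)\one_{E_R}$, so that $\E\zeta\le C\eps^2$. We have shown that
\[
\sd(T_A)\le\{U_1(\zeta+t_A/160)\}^{1/2}+t_A/\sqrt{160}.
\]
The right side is concave in $t_A$, so the same bound holds for $T_Q$ and its mean $t_Q$. Thus $\Var T_Q\le2U_1\zeta+t_Q(U_1+t_Q)/80$. Given the pilot fold, the $N/N_0$ variables $T_Q$ in a block are independent. Since $U=U_1N_0/N$ and $\sum t_Q^2\le(\sum t_Q)^2$, condition (c) holds with $\zeta_R=2\zeta$.\done

\pf{Theorem \ref{th:lower}} It suffices to treat $h_1$, $h_2$ and $h_3$ separately. The definitions give $(h_1/h_3)^{4r+q+2}=(h_3/b_0)^{2r+q}b_0^{-r}$, and $h_1\ge b_0$ when $q\le2r+2$. Therefore
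\begin{equation}\label{eq:h3}
h_3\ge h_1\quad\text{implies}\quad h_3=o(b_0)\ \text{ and }\ q>2r+2 .
\end{equation}
We may assume that $|\tilde{\mathcal M}|\le\sqrt p$ always holds.

\pt{Part 1: a second-moment bound.} Let $Z$ be uniform. Draw the relevant index $j_0$ uniformly, and let the covariates be independent given $Z$. The irrelevant ones follow a fixed null law, and the law of $X_{j_0}$ is drawn from a prior. Let $\E_0$ denote expectation when all covariates follow the null law. Let $\mathcal L_j$ be the likelihood ratio of the observed data under $j_0=j$, averaged over the prior. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\Pr(j_0\in\tilde{\mathcal M})=p^{-1}\E_0\sum_{j\in\tilde{\mathcal M}}\mathcal L_j\le\big(p^{-1/2}\E_0\mathcal L_1^2\big)^{1/2}.
\end{equation}
This tends to zero if $\log\E_0\mathcal L_1^2\le\ell/4$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. In this proof $h$ is a power of $1/2$, and $Q$ ranges over the cubes of side $h$ that partition $[0,1]^q$. Put $\psi_0(y)=\psi((y-y^*)/h)$, and let $\psi_Q$ be the tensor product of $\psi$ centered and scaled to $Q$. Put $\eta=\kappa h^r$, where $\kappa>0$ is a small constant.

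\pt{Part 2: the terms $h_1$ and $h_2$.} Let $X$ be binary with $\Pr(X=1|z)=(1+g(z))/2$, and $g=0$ under the null law. Take $g=g_\sigma=\eta\psi_0\sum_Q\sigma_Q\psi_Q$ with independent uniform signs $\sigma_Q$. Assumption \ref{a:one} holds and $\rho\ge c\eta$. For an independent copy $\sigma'$, the bound $\cosh u\le e^{u^2/2}$ gives
\[
\E_0\mathcal L_1^2=\E\Big(1+\int g_\sigma g_{\sigma'}\Big)^n\le\E\exp\Big(n\int g_\sigma g_{\sigma'}\Big)\le\exp(Cn^2h^{4r+q+2}).
\]
Taking $h$ to be a small multiple of $h_1$ gives the claim for $h_1$. For the single alternative $g=\eta\psi_0$, we have $\rho\ge c\eta$ and $\E_0\mathcal L_1^2\le\exp(Cnh^{2r+1})$. This gives the claim for $h_2$.

\pt{Part 3: the construction for $h_3$.} We may assume $h_3\ge h_1$, so that (\ref{eq:h3}) applies. Let $h$ be a small multiple of $h_3$, let $b\in(b_0/2,b_0]$ be a power of $1/2$, and put $\delta=1/\lceil1/(\kappa b^r)\rceil$. Then $h/b\to0$ and $\eta/\delta\to0$.

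Take a smooth nonnegative partition of unity $(\chi_R)$, formed by rescaled translates of one function and indexed by the lattice cubes $R$ of side $b$. We require $\chi_R=1$ on the concentric cube of side $b/2$, called the core, and $\chi_R=0$ outside the concentric cube of side $3b/2$. Only $O(b^{-q})$ of these functions are nonzero on $[0,1]^q$, and each has integral $b^q$ over $\mathbb R^q$.

Divide $[0,1]$ into consecutive intervals, called \emph{compartments}, indexed lexicographically by $(a,R)$ with $a=1,\dots,1/\delta$. Divide compartment $(a,R)$ into one \emph{common slot} and one \emph{private slot} $(a,Q)$ for each $Q$ in the core of $R$. Given $Z=(y,w)$, a variable $X^0$ falls in compartment $(a,R)$ with probability $\delta\chi_R(w)$, and in private slot $(a,Q)$ with probability $\eta\psi_Q(w)$. Within a common slot it is uniform. Within a private slot its relative position $u\in[0,1]$ has density
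\[
1+\sigma_{a,Q}\,\psi_0(y)\operatorname{sgn}(u-1/2).
\]
Under the null law all $\sigma_{a,Q}$ vanish, so $X^0\perp Y|W$. Under the prior they are independent, and equal $1,-1,0$ with probabilities $\delta/2,\delta/2,1-\delta$.

The compartments with a given $a$ have total probability $\delta$ for every $z$. So, for each $x$, the conditional distribution function is a constant plus
\[
\delta\sum_Rc_R\chi_R(w)+\eta\sum_Q\{c_Q+c_Q'\psi_0(y)\}\psi_Q(w),
\]
with coefficients in $[-1,1]$. Its derivatives of orders $1,\dots,r$ are at most $C\kappa\le B/2$ in absolute value.

Each cube $Q$ in a core has some $\sigma_{a,Q}\ne0$ with probability at least $1-e^{-1}$, independently across cubes. With probability tending to one, at least half of them do. Evaluating the distribution function at the midpoints of the corresponding slots then shows that $\rho\ge c\eta$.

\pt{Part 4: selectors based on ranks.} Suppose a selector sees only the $Z_i$ and the ranks within each column $X_j^0$. Give it a sample of Poisson size with mean $2n$, which is at least $n$ with probability tending to one. Reveal the compartment of every entry and the order within every compartment. This information determines the ranks.

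For one column, the sets of $Z$-values assigned to the compartments are independent Poisson processes, with the same law under the null and the prior. Each has mean size at most $2n\delta b^q\le2\kappa\le1/8$. Given these sets, the orders in different compartments are independent under both laws. Consequently
\begin{equation}\label{eq:prodchi}
\E_0\mathcal L_1^2=\prod_{(a,R)}(1+\E\,\mathcal D_{a,R}),
\end{equation}
where $\mathcal D_{a,R}$ is the chi-square divergence of the prior law from the null law of the order in compartment $(a,R)$, given its $Z$-values. It vanishes if the compartment has no private slots.

Consider a compartment with private slots and $d$ points. Let $\Delta$ count the ordered triples of distinct points that lie in one cube $Q$ of the core and whose first two members have $\psi_0(Y)\ne0$. The conditional density of $W$ in the compartment is at most $(2/b)^q$. Hence $\Delta\le d^3$ and $\E[\Delta|d]\le Cd^3h^2(h/b)^{2q}$.

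Condition further on the slot of each point, whose law does not involve $\sigma$, and on the values $|\sigma_{a,Q}|$. Consider a slot with $|\sigma_{a,Q}|=1$, and average over the sign. If at most one of its points has $\psi_0(Y)\ne0$, the positions are independent and uniform. If it holds exactly two points, their joint density
\[
1+\psi_0(Y_1)\psi_0(Y_2)\operatorname{sgn}(u_1-1/2)\operatorname{sgn}(u_2-1/2)
\]
is symmetric in $(u_1,u_2)$. In both cases the order within the slot is uniform, as under the null law. The two laws can therefore differ only when a triple counted by $\Delta$ falls in a private slot with $\sigma_{a,Q}\ne0$. Their total variation distance is thus at most $\delta(\eta/\delta)^3\Delta$.

Under the null law, all $d$ points lie in the common slot with probability at least $2^{-d}$. So every order has probability at least $2^{-d}/d!$, and
\[
\mathcal D_{a,R}\le4\cdot2^dd!\,\delta^2(\eta/\delta)^6\Delta^2 .
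\]
A compartment has $d$ points with probability at most $8^{-d}/d!$, and $\sum_dd^64^{-d}<\infty$. Hence $\E\mathcal D_{a,R}\le C\delta^{-4}\eta^6h^2(h/b)^{2q}$. There are at most $C/(\delta b^q)$ compartments, so (\ref{eq:prodchi}) gives
\[
\log\E_0\mathcal L_1^2\le Ch^{6r+2q+2}b_0^{-5r-3q}=C\ell\,(h/h_3)^{6r+2q+2}\le\ell/4 .
\]
By (\ref{eq:cs}), the success probability of rank selectors tends to zero uniformly.

\pt{Part 5: arbitrary selectors.} We use Ramsey's (1930) theorem: if the subsets of $\mathbb N$ of a given finite size are colored with finitely many colors, then some infinite set has all its subsets of that size in one color.

Fix $n$ and a selector $\tilde{\mathcal M}$. For a large integer $G$, put $\xi_{ij}=(j-1)G+\lceil GX^0_{ij}\rceil$. For a strictly increasing $\iota:\mathbb N\to\mathbb N$, let $X_{ij}=\iota(\xi_{ij})+V_{ij}$, with independent $V_{ij}$ uniform on $(0,1)$. Each value of the conditional distribution function of $X_j$ is a convex combination of two values of that of $X^0_j$. Each value of its conditional density is a difference of two such values. So both have $z$-derivatives bounded by $B$, and irrelevant covariates remain irrelevant.

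The distribution functions of $X_j^0$ are Lipschitz in $x$, uniformly in $z$ and $\sigma$. We can therefore choose $G$, independently of $\iota$, so that the lower bound on $\rho$ in Part 3 is at most halved and the array $\xi$ has ties with probability at most $1/n$.

For an array $e$ without ties and a set $S\subset\mathbb N$ of size $np$, let $S[e]$ be the array that arranges the elements of $S$ in the same order as the entries of $e$. Put
\[
v_{j,e}(S)=\Pr\big\{j_0=j,\ \xi=e,\ j\in\tilde{\mathcal M}\big((Z_i)_{i\le n},\,S[e]+V\big)\big\}.
\]
There are finitely many possible pairs $(j,e)$. Color $S$ by a sufficiently fine rounding of the vector $(v_{j,e}(S))_{j,e}$. Let $\iota$ enumerate an infinite monochromatic set, and fix a subset $S_0$ of it of size $np$. Then
\[
\Pr(j_0\in\tilde{\mathcal M})\le2/n+\sum_{j,e}v_{j,e}(S_0).
\]
In the absence of ties, $S_0[\xi]$ is determined by the ranks within the columns of $X^0$. The sum is therefore at most the success probability of a randomized rank selector, which tends to zero by Part 4. The prior gives probability $1-o(1)$ to $\mathcal P_n(c_0)$ for small $c_0$, and the theorem follows.\done

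\pf{Corollary \ref{cor}} If $q<2r$, then $k_0=1$, and $h_3<h_1$ by (\ref{eq:h3}). So $\bar\eps_n=\eps_n^*$, and Theorem \ref{th:one} gives the upper bound. Theorem \ref{th:two} gives it for $q\ge2r$. The uniform density is smooth of every order, so Theorem \ref{th:lower} gives the lower bound in both cases.\done

\section{Technical Lemmas}\label{app:lem}
Lemmas \ref{le:poly} and \ref{le:tree} are deterministic. Lemma \ref{le:pilot} controls the pilot observations. Lemmas \ref{le:prod} and \ref{le:ls} supply moment bounds, which Lemma \ref{le:clip} converts into exponential bounds.

Call a function \emph{regular} if it is a pointwise limit of functions with continuous derivatives of orders $0,\dots,r$ bounded by $C$. Under Assumption \ref{a:one}, $P(I|\cdot)$ is regular for every interval $I$.

\begin{lemma}\label{le:poly}
On a $d$-dimensional cube of side $a$, a regular function $g$ is within $Ca^r$ of a polynomial of degree less than $r$. If the cube is cut into $r^d$ equal subcubes $A$, then $\sup|g|\le C\sum_A|\av_Ag|+Ca^r$. In particular, $\sup g\le C\av g+Ca^r$ when $g\ge0$.
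\end{lemma}

\begin{lemma}\label{le:tree}
A median tree on $n_1$ values has at most $3n_1$ sets and $1+\log_2n_1$ levels. The sets in $\mathcal T_l$ are disjoint, and each holds at most $2^{1-l}n_1$ of the values. For every signed measure $\mu$ and half-line $H$, we have $|\mu(H)|\le C\|\mu\|+|\mu(H^\circ)|$.
\end{lemma}

\begin{lemma}\label{le:pilot}
Let $(X_i,a_i)$, $i\le n_0$, be i.i.d., with $X_i\sim\nu$ and $|a_i|\le1$. Let $\hat\nu$ be the empirical law of the $X_i$, and let $0<u\le1$. With probability at least $1-Cu^{-2}e^{-cn_0u}$, all intervals $I$ satisfy
\begin{gather}
\Big|n_0^{-1}\sum_ia_i\one_I(X_i)-\E a_1\one_I(X_1)\Big|\le C\{\sqrt{u\nu(I)}+u\},\nonumber\\
\nu(I)\le2\hat\nu(I)+Cu.\label{eq:mass}
\end{gather}
Moreover, $\E\sum_{\text{gaps}}\nu(I)^d\le d!\,n_0^{1-d}$ for every integer $d\ge1$.
\end{lemma}

\begin{lemma}\label{le:prod}
Let $\hat\mu^1,\dots,\hat\mu^{2k}$ be i.i.d.\ random signed measures with mean $\mu$, and suppose $\Var\hat\mu^1(g)\le C\nu(g^2)/m$ for a measure $\nu$ and all bounded $g$. For any finite family of disjoint sets $I$,
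\[
\Var\sum_I\prod_{v=1}^{2k}\hat\mu^v(I)\le C\sum_I\Big\{\Big(\frac{\nu(I)}m\Big)^{2k}+\frac{\nu(I)}m\,\mu(I)^{4k-2}\Big\}.
\]
\end{lemma}

\begin{lemma}\label{le:ls}
Under Assumption \ref{a:one}, the contrast (\ref{eq:ls}) has the following properties.
\begin{enumerate}
\item[(1)] For intervals $I$, $|\E\hat\mu_A(I)-G_A(I)|\le C(h^r+e^{-c\lambda})$. If $\rho=0$, then $|\E\hat\mu_A(I)|\le C(b_1^r+e^{-c\lambda})$.
\item[(2)] For bounded $g$, $\Var\hat\mu_A(g)\le Cm^{-1}(P_A+P_{A^*})(g^2)$.
\item[(3)] If $b_1=h$, then $(\sup_H|\hat\mu_A(H)-G_A(H)|-Ch^r)_+$ has sub-Gaussian norm at most $Cm^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:clip}
Let $T_1,\dots,T_{N_0}$ be independent, $\alpha>0$ and $U=\alpha N_0/\ell$. Let $\mathcal G$ be a sigma-field, and let $E_i\in\mathcal G$ satisfy $\Pr(E_i^c)\le1/N_0$. Suppose that on $E_i$,
\[
t_i=\E[T_i|\mathcal G]\ge0,\qquad\Var(T_i|\mathcal G)\le U\zeta_i+t_i(U+t_i)/80,
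\]
where $\zeta_i\ge0$ is $\mathcal G$-measurable and $\E\zeta_i\le C\alpha$. Put $u_i=\E[\min(t_i,U)\one_{E_i}]$. With probability at least $1-2e^{-2\ell}$,
\[
\tfrac18\av_iu_i-C\alpha\le\av_i[T_i]_{2U}\le3\av_iu_i+C\alpha .
\]
\end{lemma}

\pf{Lemma \ref{le:poly}} The approximation is Taylor's theorem. It passes to pointwise limits along a subsequence on which the coefficients converge. A univariate polynomial of degree less than $r$ with zero integral on $r$ consecutive intervals vanishes, since its antiderivative takes one value at $r+1$ points. By tensorization, $\sum_A|\av_A\cdot|$ is a norm on the polynomials of degree less than $r$ on the unit cube. It is equivalent to the supremum norm. Apply this to the approximating polynomial after rescaling.\done

\pf{Lemma \ref{le:tree}} Each split uses a new value and leaves at most half of the parent's values in each open child. This gives the counts. Follow the endpoint of $H$ down the tree. This writes $H$ as the disjoint union of $H^\circ$ and at most two sets from each level. Thus
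\[
|\mu(H)|\le|\mu(H^\circ)|+2\sum_l\max_{I\in\mathcal T_l}|\mu(I)| .
\]
H\"older's inequality finishes the proof, because $\sum_ll^{-2k/(2k-1)}<\infty$.\done

\pf{Lemma \ref{le:pilot}} After enlarging the probability space, write $X_i=F_\nu^{-1}(V_i)$, where $V_i$ is uniform and the pairs $(V_i,a_i)$ are i.i.d. Cut $(0,1)$ into $\lceil1/u\rceil$ equal bins. For a union of consecutive bins of length $x\ge u/2$, Bernstein's inequality bounds the deviation of the marked empirical mass by $\sqrt{ux}$, except with probability $2e^{-cn_0u}$. Take a union bound over all such unions, with the marks $a_i$ and with the marks $1$.

The preimage of $I$ is an interval of length $\nu(I)$. It consists of such a union, possibly empty, and parts of at most two bins, each of true and empirical mass at most $2u$. This proves the first inequality. Its version with marks $1$ implies (\ref{eq:mass}).

The preimages of the gaps are disjoint intervals that contain no $V_i$. Hence $\sum\nu(I)^d$ is at most the sum of the $d$-th powers of the uniform spacings. That sum has mean $(n_0+1)!\,d!/(n_0+d)!\le d!\,n_0^{1-d}$.\done

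\pf{Lemma \ref{le:prod}} Let $\Sigma$ be the covariance matrix of $(\hat\mu^1(I))_I$. By independence, the variance equals
\[
\sum_{i=1}^{2k}\binom{2k}i\sum_{I,I'}\Sigma(I,I')^i\,\mu(I)^{2k-i}\mu(I')^{2k-i}.
\]
By assumption, $0\preceq\Sigma\preceq\operatorname{diag}(C\nu(I)/m)$. By the Schur product theorem, entrywise powers preserve this order. So the $i$-th inner sum is at most $\sum_I(C\nu(I)/m)^i\mu(I)^{4k-2i}$. For each $I$ these terms form a geometric progression in $i$, and each is at most the sum of the terms with $i=1$ and $i=2k$.\done

\pf{Lemma \ref{le:ls}} Call a box good if $\hat\Omega$ meets the eigenvalue condition. By Bernstein's inequality for Poisson sums, a box fails to be good with probability at most $Ce^{-c\lambda}$. A good box holds at most $C\lambda$ observations. In it, $\hat P(g|z)$ is a linear combination of the $g(X_i)$ whose weights depend only on the $Z_i$, are at most $C/\lambda$ in absolute value, and reproduce polynomials of degree less than $r$.

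(1) By Lemma \ref{le:poly}, the bias of $\hat P(I|z)$ given the $Z_i$ in a good box is at most $Ch^r$. If $\rho=0$, then $P(I|z)$ depends on $w$ alone, and this bias is at most $Cb_1^r$. Adding the failure probability and averaging proves (1).

(2) Let $\beta$ be the population least squares coefficient of $g(X)$ on $\phi(Z)$ given $Z\in D$. Then $|\beta|^2\le CP_D(g^2)$. In a good box,
\[
|\hat P(g|z)-\phi(z)'\beta|\le C\Big|\lambda^{-1}\sum_{Z_i\in D}\phi(Z_i)\{g(X_i)-\phi(Z_i)'\beta\}\Big| .
\]
The normalized sum has mean zero and second moment at most $CP_D(g^2)/\lambda$. Failure of the box adds at most $Ce^{-c\lambda}|\beta|^2$ to the mean squared deviation. Thus $\Var\hat P(g|z)\le CP_D(g^2)/\lambda$ for all $z\in D$. Each of the two terms in (\ref{eq:ls}) is an average over $m/\lambda$ independent boxes, and $\av_{D\subset A}P_D\le CP_A$. This proves (2).

(3) Now $\lambda=m$. Condition on the $Z_i$, and suppose that $A$ and $A^*$ are good. Up to a bias of at most $Ch^r$, the error is
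\[
\sup_H\Big|\sum_ia_i\{\one_H(X_i)-P(H|Z_i)\}\Big|,\qquad\text{with }\sum_ia_i^2\le C/m .
\]
After symmetrization and sorting of the $X_i$, the supremum is bounded by the largest absolute partial sum of independently signed weights. By Doob's inequality, its mean is at most $Cm^{-1/2}$. The bounded differences inequality then gives the sub-Gaussian bound. On the remaining event, which has probability at most $Ce^{-cm}$, the error is at most $C$. That part also has sub-Gaussian norm at most $Cm^{-1/2}$.\done

\pf{Lemma \ref{le:clip}} Drop the index, put $V=[T]_{2U}$, and work conditionally on $\mathcal G$ within $E$. If $t\le U$, then $|V-T|\le(|T-t|-U)_+\le(T-t)^2/(4U)$. Hence $|\E V-t|\le\zeta/4+t/160$ and $\E V^2\le U(2t+\zeta)$. If $t>U$, Chebyshev's inequality gives $\Pr(T<t/2)\le4\zeta/U+1/10$. Hence
\[
\E V\ge\frac U2-\frac{5U}2\Big(\frac{4\zeta}U+\frac1{10}\Big)=\frac U4-10\zeta,
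\]
while $|V|\le2U$ always.

Combine the two cases, and note that $U\Pr(E^c)\le\alpha$. Unconditionally,
\[
u/4-C\alpha\le\E V\le2u+C\alpha,\qquad\E V^2\le U(4u+C\alpha).
\]
Put $\kappa=1/(32U)$, and use $e^x\le1+x+x^2$ for $|x|\le1$. Then
\[
\log\E e^{-\kappa V}\le-\kappa(u/8-C\alpha),\qquad\log\E e^{\kappa V}\le\kappa(3u+C\alpha).
\]
Independence and Markov's inequality complete the proof, since $2\ell/(\kappa N_0)=64\alpha$.\done

\end{document}
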